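\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F_N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Excess-Risk Bound for\\
Censored Non-Crossing Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample guarantees for censored quantile networks are usually assembled
from several empirical-process theorems, each with a proof of its own. The main
theorem of \citet{huang2026}, an excess-risk bound under empirical entropy of
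order $u^{-2}$, is of this kind. We give a self-contained proof that uses no
supremum of a random process, no entropy integral, no truncation and no
concentration inequality. Exchanging observations with a second sample produces
at most $2^N$ fitted models, and a list of models can be thinned to the square
root of its length at a cost that does not depend on the length. Markov's
inequality then gives the theorem at full strength, with explicit constants and
one term fewer. We also show that no fixed number of prescribed covering radii
would suffice.
\end{abstract}

\section{Introduction}

Quantile regression describes a survival time through its conditional
quantiles. Under right censoring these can be estimated by minimizing a check
loss with inverse-probability-of-censoring weights (IPCW), and the predictor may
be a neural network \citep{jia2022}. Finite-sample theory for weighted risk
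minimization of this type has been developed by \citet{goldberg2019} and
\citet{ausset2019}, among others.

Recently, \citet{huang2026} introduced networks that fit $K$ ordered quantiles
at once. Their main theoretical result (Theorem~4.1 there) bounds the excess
risk of the joint fit for any bounded class whose empirical entropy at radius
$u$ is at most $A_N/u^2$. This is the form of the covering bounds for
norm-constrained networks \citep{bartlett2017,zhang2024}.

The censoring part of their proof is elementary. The stochastic part is
delegated to symmetrization, Dudley's entropy bound and a concentration
inequality for suprema. Since the entropy integral diverges at the exponent
two, it must also be truncated and the cutoff tuned.

We replace this apparatus by the recursion
$b(2n)\le b(n)+\text{constant}$, where $b(n)$ measures how much a rule with
$4^n$ possible outputs can overfit. Our contributions are threefold. First, we
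prove the theorem from first principles; the only probabilistic inequalities
used without proof are those of Jensen, Minkowski and Markov. Second, the proof
gives numerical constants and removes one term from the bound. Third, we show
that the entropy hypothesis has to be used at an unbounded number of radii, so
the recursion cannot be replaced by a single cover of prescribed radius. The
complete proof of the theorem is in Appendices~\ref{app:lemmas}
and~\ref{app:proof}.

\section{Data and Motivation}

\subsection{Data and Estimator}

A subject has covariates $X$, an event time $T>0$ with $\E|\log T|<\infty$, and
a censoring time $C>0$. The data $\mathbf O=(O_1,\ldots,O_N)$ are independent
copies of $O=(Y,\delta,X)$, where $Y=\min(T,C)$ and
$\delta=\mathbb I\{T\le C\}$. Put $G(t^-)=\Pp(C\ge t)$, and let
$\widehat G(t^-)$ be its Kaplan--Meier estimate. A ratio with numerator
$\delta=0$ is read as zero.

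Fix levels $\tau_1<\cdots<\tau_K$ in $(0,1)$ and a class $\F$ of functions
$f=(f_1,\ldots,f_K)$ whose coordinates are bounded in absolute value by
$M_f>0$. In \citet{huang2026} the coordinates are ordered; we will not need
this. With $\rho_\tau(z)=z\{\tau-\mathbb I(z<0)\}$, set
\[
 \ell_f(t,x)=\frac1K\sum_{k=1}^K\rho_{\tau_k}\{\log t-f_k(x)\},\qquad
 L(f)=\E\,\ell_f(T,X),\qquad
 \widehat L_N(f)=\frac1N\sum_{i=1}^N
 \frac{\delta_i\,\ell_f(Y_i,X_i)}{\widehat G(Y_i^-)}.
\]
Let $f_N^\star$ and $\widehat f_N$ minimize $L$ and $\widehat L_N$ over $\F$,
and write $R_{\F}(f)=L(f)-L(f_N^\star)$. As usual for an estimator,
$\widehat f_N(x)$ is a measurable function of $(\mathbf O,x)$. If ties are
broken at random, condition on the seed.

\subsection{Motivation: Why Count Refits?}

The theorem concerns one function, $\widehat f_N$. Draw a second sample,
exchange any subset of the observations with their counterparts, and refit.
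However large $\F$ is, at most $2^N$ functions arise. The fine scales at which
the entropy integral diverges are those that need more than $2^N$ balls, so
they never have to be examined.

\section{Methodology}

\subsection{Existing Work}

The standard argument, followed by \citet{zhang2024} and \citet{huang2026},
bounds the deviation uniformly over the class. It controls the mean of this
supremum by a truncated form \citep{srebro2010} of the bound of
\citet{dudley1967}, and its tail by concentration. The concentration step can
be avoided by chaining tail probabilities \citep{pollard1984} or moments
\citep{dirksen2015}. Dirksen's argument is the closest to ours. It takes a
union bound over the links at all levels of a sequence of nets and converts the
resulting tails into moments. Under the present hypothesis the fine scales
still need separate treatment.

Another line of work studies the output of an algorithm in place of a
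supremum. \citet{steinke2020} measure its information about the exchanges,
which is at most $N\log2$. \citet{sachs2023} use the Rademacher complexity of
the set of refits, with McDiarmid's inequality for the tail. \citet{asadi2018}
and \citet{chu2023} combine information measures with chaining, and
\citet{khribch2026} bound expectations by replacing the chain with posterior
means in a Gaussian channel.

\paragraph{What is new relative to these arguments}
The individual devices have precedents. The second sample is due to
\citet{vapnik1971}, and the finite list of refits appears in
\citet{steinke2020} and \citet{sachs2023}. Our recursion, if unrolled, is a
chaining argument. It rounds from fine to coarse as in
\citet[Chapter~11]{ledoux1991}, squares cardinalities as in
\citet{talagrand2005}, matches moments to log-cardinalities as in
\citet{latala2015}, and stops at the target moment as in \citet{dirksen2015}.
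The treatment of the weights in Steps~1 and~3 of Appendix~\ref{app:proof}
follows \citet{huang2026} and is proved again here.

The contribution is to run the recursion on the list of refits itself. Every
step is then the same inequality, nothing remains at the fine end, and the
coarse end supplies the confidence term. Table~\ref{tab:compare} shows what
this removes. We have not found the resulting argument in the literature.

\begin{table}[ht]
\centering\small
\caption{The two proofs, with all cited tools written out.}
\label{tab:compare}
\medskip
\begin{tabular}{lp{7cm}l}
\toprule
Task & Standard proof & Present proof\\
\midrule
Introduce signs & Symmetrize the supremum & Exchange and refit\\
One scale & Exponential moment and maximal inequality & One even moment\\
Many scales & Sequence of nets, count of links, comparison of a sum with an
integral & Recursion \eqref{eq:recursion}\\
Fine scales & Cutoff, remainder term, choice of cutoff by cases & Not needed\\
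Tail bound & Concentration inequality for suprema & Markov's inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Square-Root Thinning}

A rule that looks at random signs and then chooses among $4^{2n}$ vectors of
length $u$ achieves an inner product with the signs of order at most $u\sqrt n$.
Under entropy $a^2/u^2$, any list of $4^{2n}$ vectors can be rounded to a list
of $4^n$ with errors of length of order $a/\sqrt n$. The factors $\sqrt n$
cancel, so rounding costs a fixed multiple of $a$. About $\log_2(N/m)$
roundings reduce $2^N$ refits to $4^m$, and a list of that length is controlled
by the $2m$-th moment alone.

\section{Theoretical Guarantees}

Let $\mathcal N(S,u)$ be the least number of closed Euclidean balls of radius
$u$ covering $S$; for matrices the norm is the Frobenius norm. Centers are
unrestricted, so (A3) below is implied by its version with centers in the set.
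The hypotheses are those of \citet{huang2026}, at a given $\eta>0$.
\begin{itemize}
\item[(A1)] $C$ is independent of $(T,X)$.
\item[(A2)] $T$ lies almost surely in a fixed set $\mathcal T$ for which
$G_\star=\inf_{t\in\mathcal T}G(t^-)$ is positive. For some
$\kappa_N(\eta)\le G_\star/2$, the event
\[
 \sup_{t\in\mathcal T}|\widehat G(t^-)-G(t^-)|\le\kappa_N(\eta)
\]
has probability at least $1-c_Ge^{-\eta}$.
\item[(A3)] For a constant $A_N>0$, the set
$\F(\mathbf X)=\{(f_k(X_i))_{i,k}:f\in\F\}\subset\R^{N\times K}$ almost surely
satisfies $\log\mathcal N\{\F(\mathbf X),u\}\le A_N/u^2$ for all $u>0$.
\end{itemize}

\begin{theorem}[Excess-risk bound with explicit constants]\label{thm:main}
Assume (A1)--(A3) and write $\log_+x=\max(\log x,0)$. With probability at least
$1-(1+c_G)e^{-\eta}$,
\begin{align}
 R_{\F}(\widehat f_N)\le{}&
 \frac{\sqrt{A_N}}{G_\star\sqrt K\,N}
 \left\{16+56\log_+\!\left(\frac{M_f\sqrt K\,N}{\sqrt{A_N}}\right)\right\}
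 \notag\\
 &+\frac{16M_f}{G_\star}\sqrt{\frac{\eta+1}{N}}
 +\frac{4M_f\kappa_N(\eta)}{G_\star^2}.\label{eq:main}
\end{align}
\end{theorem}

This gives Theorem~4.1 of \citet{huang2026} with their two universal constants
equal to $56$ and $1$. Their further term $M_f(\eta+1)/(G_\star N)$ is absent.

The proof uses (A3) at no more than $\log_2N$ radii. The next result, which is
independent of that proof, shows that a bounded number would not do.

\begin{proposition}[A fixed number of radii is not enough]\label{prop:radii}
Fix an integer $r\ge1$ and prescribe $r$ radii for each $N$. For all large $N$
there is an uncensored model with $K=M_f=G_\star=1$ and $\kappa_N=c_G=0$, in
which the inequality of (A3) holds with $A_N=N$ at the prescribed radii, and
\[
 \Pp\left\{R_{\F}(\widehat f_N)\ge\frac{N^{1/(4r+4)}}{15\sqrt N}\right\}
 \ge\frac1{20}.
\]
\end{proposition}

For these parameters and fixed $\eta$, the right-hand side of \eqref{eq:main}
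is only $O(\log N/\sqrt N)$. The proposition is proved in
Appendix~\ref{app:radii}.

\begin{remark}[Scope of the argument]
Working with one estimator loses no uniformity, because the deviation bound
\eqref{eq:tail} below holds for every measurable rule with values in $\F$. For
a countable class, apply it to the rule that returns the first function
violating the bound, or $f_N^\star$ if there is none. The bound then holds for
all $f$ simultaneously, and \eqref{eq:main} holds for all empirical minimizers
simultaneously. By dominated convergence, the same is true whenever each member
of $\F$ is the pointwise limit of a sequence from a fixed countable subclass.
\end{remark}

\section{Discussion}

The logarithm in \eqref{eq:main} counts how many square roots lead from $2^N$
refits to a list that one moment can control. Apart from the censoring weights,
the proof uses only that the loss is Lipschitz and the predictions are bounded.
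It also uses minimization only through
$\widehat L_N(\widehat f_N)\le\widehat L_N(f_N^\star)$, so an optimization error
simply adds to the bound. The architecture-specific sieve rates of
\citet{huang2026} rest on separate approximation and covering constructions,
which we have not revisited.

\appendix

\section{Technical Results}\label{app:lemmas}

Let $\eps$ be uniform on $\{-1,1\}^N$. Write $|v|$ for Euclidean length and
$\|Z\|_p=(\E|Z|^p)^{1/p}$. A \emph{selector} is any map
$s:\{-1,1\}^N\to\R^N$. The letters $m,n$ denote positive integers.

\begin{lemma}[Selectors with few values]\label{lem:few}
If a selector $s$ takes at most $4^n$ values, each of length at most $r$, then
$\|\ip{\eps}{s(\eps)}\|_{2m}\le2r\sqrt n$ for all $m\le n$.
\end{lemma}

\begin{proof}
We first recall the proof of Khintchine's bound
$\E\ip{\eps}{v}^{2n}\le n^n|v|^{2n}$ for fixed $v$. In the expansion, a product
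$v_{i_1}\cdots v_{i_{2n}}$ survives only if its $2n$ positions can be matched in
pairs with equal indices, and it is then nonnegative. The products compatible
with one matching sum to $|v|^{2n}$. The number of matchings is
$1\cdot3\cdots(2n-1)$, which is at most $n^n$ because the factors have mean
$n$. Summing over the values $v$ of $s$,
\[
 \E\ip{\eps}{s(\eps)}^{2n}\le\sum_v\E\ip{\eps}{v}^{2n}\le(4nr^2)^n.
\]
Finally, $\|\cdot\|_{2m}\le\|\cdot\|_{2n}$.
\end{proof}

\begin{lemma}[Square-root thinning]\label{lem:thin}
Let $a,D>0$. Suppose that the vectors of $H\subset\R^N$ have length at most $D$
and that $\log\mathcal N(H,u)\le a^2/u^2$ for all $u>0$. Then, for every
selector $s$ with values in $H$ and every $m$,
\[
 \|\ip{\eps}{s(\eps)}\|_{2m}\le B_m:=2D\sqrt m+7a\log_+(N/m).
\]
\end{lemma}

\begin{proof}
Fix $m$, and let $b(n)$ be the least upper bound of the left-hand side over
selectors that take at most $4^n$ values, all in $H$. Lemma~\ref{lem:few} gives
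$b(m)\le2D\sqrt m$. We claim that
\begin{equation}\label{eq:recursion}
 b(2n)\le b(n)+\frac{4a}{\sqrt{\log2}}\qquad(n\ge m).
\end{equation}
Cover $H$ by at most $4^n$ balls of radius $u=a/\sqrt{n\log4}$. Choosing a point
of $H$ in each ball that meets $H$ gives a map $\pi:H\to H$ with at most $4^n$
values and $|v-\pi(v)|\le2u$. If $s$ takes at most $4^{2n}$ values, then so does
$s-\pi\circ s$, since it is a function of $s$. By Minkowski's inequality and
Lemma~\ref{lem:few},
\[
 \|\ip{\eps}{s(\eps)}\|_{2m}
 \le\|\ip{\eps}{\pi(s(\eps))}\|_{2m}
   +\|\ip{\eps}{s(\eps)-\pi(s(\eps))}\|_{2m}
 \le b(n)+4u\sqrt{2n},
\]
which is \eqref{eq:recursion}.

Let $J=\lfloor\log_+(N/m)/\log2\rfloor$, so that $N\le2^{J+1}m$. Every selector
takes at most $2^N\le4^{2^Jm}$ values. Its moment is therefore at most
$b(2^Jm)\le2D\sqrt m+4aJ/\sqrt{\log2}\le B_m$, because $4(\log2)^{-3/2}<7$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

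Put
\[
 g_f=\ell_f-\ell_{f_N^\star},\qquad
 h_f(O)=\frac{\delta\,g_f(Y,X)}{G(Y^-)},\qquad
 H(\mathbf O)=\{(h_f(O_i))_{i\le N}:f\in\F\}.
\]

\medskip\noindent\textit{Step 1: the weighted losses.}\quad
When $\delta=1$ we have $Y=T$, and (A1) gives $\E(\delta\mid T,X)=G(T^-)$. Hence
\begin{equation}\label{eq:ipcw}
 \E\,h_f(O)=\E\,g_f(T,X)=R_{\F}(f).
\end{equation}
Each $\rho_\tau$ is $1$-Lipschitz, so $|g_f|\le2M_f$, and changing the
prediction $f(x)$ by $z\in\R^K$ changes $g_f(t,x)$ by at most
$K^{-1}\sum_k|z_k|\le|z|/\sqrt K$. The weights $\delta_i/G(Y_i^-)$ are almost
surely at most $1/G_\star$. Thus $H(\mathbf O)$ is the image of
$\F(\mathbf X)$ under a map $\R^{N\times K}\to\R^N$ with Lipschitz constant at
most $1/(G_\star\sqrt K)$. By (A3), it almost surely satisfies the hypotheses
of Lemma~\ref{lem:thin} with
\[
 D=\frac{2M_f\sqrt N}{G_\star},\qquad a=\frac{\sqrt{A_N}}{G_\star\sqrt K}.
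\]

\medskip\noindent\textit{Step 2: exchange and refit.}\quad
Let $\mathbf O'$ be an independent copy of $\mathbf O$, and set
\[
 \Gamma=NR_{\F}(\widehat f_N)-\sum_{i=1}^Nh_{\widehat f_N}(O_i),\qquad
 Z=\sum_{i=1}^N\{h_{\widehat f_N}(O_i')-h_{\widehat f_N}(O_i)\}.
\]
By \eqref{eq:ipcw}, $\Gamma=\E(Z\mid\mathbf O)$. For a fixed sign vector
$\eps$, exchange $O_i$ and $O_i'$ wherever $\eps_i=-1$, and let $f^\eps$ be the
estimator computed from the new first sample. The exchange preserves the law of
$(\mathbf O,\mathbf O')$ and turns $Z$ into
\[
 Z_\eps=\sum_{i=1}^N\eps_i\{h_{f^\eps}(O_i')-h_{f^\eps}(O_i)\}
 =\ip{\eps}{s'(\eps)}-\ip{\eps}{s(\eps)},
\]
where $s(\eps)=(h_{f^\eps}(O_i))_i$ and $s'(\eps)=(h_{f^\eps}(O_i'))_i$. Given
the two samples, $s$ and $s'$ are selectors with values in $H(\mathbf O)$ and
$H(\mathbf O')$. Now average over $\eps$. Jensen's inequality, Minkowski's
inequality and Lemma~\ref{lem:thin} give
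\[
 \E\,\Gamma^{2m}\le\E Z^{2m}
 =\E_{\mathbf O,\mathbf O'}\E_\eps Z_\eps^{2m}\le(2B_m)^{2m}.
\]
By Markov's inequality,
\begin{equation}\label{eq:tail}
 \Pp(|\Gamma|>4B_m)\le4^{-m}.
\end{equation}

\medskip\noindent\textit{Step 3: the estimated weights.}\quad
On the event in (A2), $\widehat G(t^-)\ge G_\star/2$ for $t\in\mathcal T$. Each
estimated weight $\delta_i/\widehat G(Y_i^-)$ is then almost surely within
$2\kappa_N(\eta)/G_\star^2$ of the true one. Since $|g_f|\le2M_f$,
\begin{equation}\label{eq:plugin}
 \frac1N\sum_{i=1}^Nh_{\widehat f_N}(O_i)
 \le\widehat L_N(\widehat f_N)-\widehat L_N(f_N^\star)
    +\frac{4M_f\kappa_N(\eta)}{G_\star^2}
 \le\frac{4M_f\kappa_N(\eta)}{G_\star^2}.
\end{equation}

\medskip\noindent\textit{Step 4: choice of the moment.}\quad
By \eqref{eq:tail} and \eqref{eq:plugin}, with probability at least
$1-4^{-m}-c_Ge^{-\eta}$,
\[
 R_{\F}(\widehat f_N)\le\frac{16M_f}{G_\star}\sqrt{\frac mN}
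 +\frac{28\sqrt{A_N}}{G_\star\sqrt K\,N}\log_+\frac Nm
 +\frac{4M_f\kappa_N(\eta)}{G_\star^2}.
\]
Put $w=\sqrt{A_N}/(M_f\sqrt K\,N)$ and take $m=\lceil\eta+Nw^2\rceil$. Then
\[
 4^{-m}\le e^{-\eta},\qquad
 \sqrt{\frac mN}\le w+\sqrt{\frac{\eta+1}N},\qquad
 \log_+\frac Nm\le2\log_+\frac1w,
\]
and \eqref{eq:main} follows.\qed

\section{Proof of Proposition~\ref{prop:radii}}\label{app:radii}

We place the usual hypercube example between the prescribed radii. Let
$\lambda=N^{1/(4r+4)}$. The $r+1$ open intervals
$(\sigma\sqrt N/\lambda,\sigma\sqrt N)$ with
$\sigma\in\{1,\lambda^{-1},\ldots,\lambda^{-r}\}$ are disjoint, so one of them
contains no prescribed radius. Fix its $\sigma$, and put
$d=\lfloor\lambda^2/\sigma^2\rfloor$. Then
$\lambda^2/(2\sigma^2)\le d\le\sqrt N$.

Take $\tau_1=1/2$, $T=e$ and $C=3$, so that there is no censoring. Let
$X=(I,\xi)$, where $I$ is uniform on $\{1,\ldots,d\}$ and $\xi$ is an
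independent sign with mean $\sqrt{d/N}$. Let $\F$ consist of the functions
$f_\theta(X)=\sigma\xi\theta_I$ for $\theta\in\{-1,1\}^d$. If
$u\ge\sigma\sqrt N$, one ball about the origin covers $\F(\mathbf X)$. If
$u\le\sigma\sqrt N/\lambda$, the entropy is at most $d\le N/u^2$. The inequality
of (A3) therefore holds at every prescribed radius.

The loss of $f_\theta$ is $\{1-f_\theta(X)\}/2$. Its excess risk is thus
$\sigma\sqrt{d/N}$ times the proportion of indices $j$ with $\theta_j=-1$, and an
empirical minimizer has $\theta_j=-1$ whenever
$S_j=\sum_i\xi_i\mathbb I\{I_i=j\}$ is negative. The $S_j$ have a common law.
Each is a sum of independent variables bounded by one, with mean $\sqrt{N/d}$
and variance $(N-1)/d\to\infty$. By the Lindeberg central limit theorem,
$\Pp(S_j<0)$ tends to the standard normal probability of $(-\infty,-1)$, which
exceeds $0.15$.

For large $N$, the proportion of negative $S_j$ therefore has mean at least
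$0.15$. Since it is at most one, it is at least $0.1$ with probability at least
$0.05$. On that event,
\[
 R_{\F}(\widehat f_N)\ge\frac{\sigma}{10}\sqrt{\frac dN}
 \ge\frac{\lambda}{10\sqrt{2N}}\ge\frac{\lambda}{15\sqrt N},
\]
as claimed.\qed

\end{document}
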